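# Variable density sampling in order-optimal time under speed and acceleration limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of magnetic resonance imaging (MRI) is the time needed to follow a Fourier trajectory of speed at most $\alpha$ and acceleration at most $\beta$. We determine this time up to a constant factor, for images on $\mathbb R^d$, $d\ge2$, read continuously and without noise along the trajectory. Suppose that each level $j$ of the Meyer wavelet expansion is to be recovered with probability $3/4$, within a constant times its best $s_j$-term error in $\ell^1$. If the $s_j$ exceed a fixed constant, the necessary and sufficient time is of order
$$\sum_j s_j^{(d-1)/d}\Big(2^j/\alpha+\sqrt{2^j/\beta}\Big),$$
with no logarithmic factor. Random straight segments and $\ell^1$ minimization attain it, and no adaptive trajectory or other decoder does better. Deterministic schemes lose a power of a logarithm. We also obtain the minimax mean squared error after time $T\ge1/\alpha+1/\sqrt\beta$ for bounded, integrable images of bounded variation. In the plane it is of order $(\alpha T)^{-2/3}+(\sqrt\beta\,T)^{-1}$.

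## I. Introduction

Compressed sensing counts samples: an $s$-sparse vector with $N$ entries is recovered by $\ell^1$ minimization from $O(s\log N)$ random Fourier coefficients [3]. A scanner spends time. It reads the Fourier transform along a trajectory whose speed and acceleration are capped by the gradient amplitude and the slew rate.

Chauffert, Ciuciu, Kahn and Weiss [1] proposed to use a travelling salesman (TSP) tour through random points. From the theorem of Beardwood, Halton and Hammersley [4], they deduced that points of density $\pi$ give a tour of density proportional to $\pi^{(d-1)/d}$. This describes where the trajectory goes, but not what can be recovered from it. They left open the choice of the density and the treatment of constraints stronger than continuity. Both are parts of one question: how long must a scan last?

Partial answers are known. A tour through the points of [3] has length $O((s\log N)^{(d-1)/d})$. Under an acceleration bound, however, visiting $M$ random points takes a time of order $M^{2/3}$ in the plane and $M^{4/5}$ in space [5], instead of $M^{1/2}$ and $M^{2/3}$. Projecting the tour onto the hardware constraints [8] moves the samples, so the guarantee of [3] no longer applies. The guarantee of [2] for random walks is quadratic in $s$.

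Straight lines are easy to follow, but parallel lines require $\min(2s,n)$ readouts to identify all $s$-sparse $n\times n$ images [6]. The guarantees of [7] for radial lines depend on a separation between the sources. Mobile sampling theory [9] minimizes length for a known support. We know of no published result that identifies the time needed for sparse recovery under an acceleration bound, even up to logarithms.

Here we find this time up to a constant, in the model described in the abstract. The acceleration bound does not change the exponent $(d-1)/d$. The reason is that $O(s^{(d-1)/d})$ random segments recover any given $s$-sparse signal with probability $3/4$, whatever the resolution and the shape of the support. In the plane, this means $O(\sqrt s)$ readouts.

Several ingredients are borrowed. Sparse Fourier algorithms use lines to sort coefficients into buckets [12], [13], and Ehler [14] finds short closed geodesics by a lattice point count like the one in our first lemma. The halving schedule comes from [15], the passage from isolation to a null space property from [16], and the median estimator from [17]. The new step is to replace the union bound over all pixels, which causes the logarithm, by an incidence bound of Szemerédi–Trotter type [19].

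Section II sets up the model. Section III states and proves the main theorem. Section IV gives the algorithm and treats the density, noise and the role of randomness. Section V derives the minimax error.

## II. Notation and definitions

Throughout, $d\ge2$, $\kappa=(d-1)/d$, $\Omega=[0,1]^d$ and $\mathrm e(t)=\exp(2\pi it)$. Unless stated otherwise, the positive constants $c,C$ depend only on $d$ and on the wavelets fixed below. The sign $\asymp$ means equality up to such constants.

An *image* is a complex function $f\in L^1\cap L^2(\mathbb R^d)$, and $\hat f(\xi)=\int f(y)\mathrm e(-y\cdot\xi)\,dy$. For $x\in\ell^1(\mathbb Z^d)$, write $x_S$ for its restriction to $S$, and put
$$\hat x(\omega)=\sum_kx_k\,\mathrm e(-k\cdot\omega),\qquad\sigma_s(x)=\min_{|S|\le s}\|x_{S^c}\|_1 .$$

We use the tensor Meyer basis [20]. Its generators are $2^d-1$ wavelets and a scaling function, the latter used only at level $0$. They are Schwartz functions with Fourier transforms supported in $[-4/3,4/3]^d$. One wavelet $\psi_*$ has $|\hat\psi_*|=1$ at $(2/3,\dots,2/3)$.

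A *subband* of $f$ at level $j\ge0$ is the sequence of coefficients for one generator $\psi$:
$$x_k=\langle f,2^{jd/2}\psi(2^j\cdot-k)\rangle=2^{jd/2}\int\hat f(2^j\omega)\overline{\hat\psi(\omega)}\,\mathrm e(k\cdot\omega)\,d\omega.\tag{1}$$
It is summable because $f\in L^1$. Periodizing (1) gives, for $\omega\in\Omega$,
$$\hat x(\omega)=2^{jd/2}\sum_{p\in\{-2,-1,0,1\}^d}\hat f\big(2^j(\omega+p)\big)\overline{\hat\psi(\omega+p)}.\tag{2}$$

**Definition II.1.** A trajectory $\gamma\in C^1([0,T],\mathbb R^d)$ is *admissible* if $\gamma(0)=\dot\gamma(0)=0$, $|\dot\gamma|\le\alpha$, and $\dot\gamma$ is $\beta$-Lipschitz.

A *scheme of duration $T$* draws a random seed. It then assigns to each image $f$, measurably, an output and an admissible trajectory $\gamma_f$ of duration at most $T$. For a given seed, any image $g$ with $\hat g=\hat f$ along $\gamma_f$ must receive the same trajectory and output as $f$.

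This definition allows the trajectory to be steered by the data. The scheme is *non-adaptive* if $\gamma_f$ does not depend on $f$. We write $\gamma_0$ for the trajectory of the zero image.

**Definition II.2.** Fix a tolerance $\varepsilon>0$. A scheme *recovers level $j$ at sparsity $s$ with failure probability $\delta$* if the following holds for every image. With probability at least $1-\delta$, it returns for each subband $x$ of level $j$ an estimate $x^\sharp$ with
$$\|x^\sharp-x\|_1\le4\sigma_s(x)+\varepsilon .$$

*Remark.* The tolerance is there only because an infimum over $\ell^1(\mathbb Z^d)$ need not be attained. No trajectory and no constant below depends on it.

Define the shells and their crossing times by
$$\Sigma_j=\{2^{j-1}\le\|\xi\|_\infty<2^j\},\qquad\tau_j=2^j/\alpha+\sqrt{2^j/\beta}.$$
Let $L_j(\gamma)$ be the distance that $\gamma$ travels inside $\Sigma_j$.

Our trajectories are built from closed geodesics of the torus. For $a\in\mathbb Z^d$ with positive entries, let $\Gamma_a$ be the curve $t\mapsto ta \bmod 1$, $0\le t\le1$. It consists of at most $\|a\|_1$ segments of $\Omega$, of total length $|a|$. Segments are always counted with multiplicity. The Fourier coefficients of $t\mapsto\hat x(ta)$ are the hyperplane sums
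$$R_ax(b)=\sum_{a\cdot k=b}x_k,\qquad\text{so that}\qquad\|R_ax\|_2^2=\frac1{|a|}\int_{\Gamma_a}|\hat x|^2.\tag{3}$$
For a finite family $\Gamma$ of segments, $\|\cdot\|_\Gamma$ denotes the root mean square with respect to arclength.

## III. Main theorem

**Theorem III.1.** *Let $s_0,\dots,s_J$ be positive integers.*

*(a) For any $\delta_0,\dots,\delta_J\in(0,1/2]$, there is a non-adaptive scheme, with $\ell^1$ minimization as decoder, that recovers each level $j\le J$ at sparsity $s_j$ with failure probability $\delta_j$. Its duration and its length are at most, respectively,*
$$C\sum_j\tau_js_j^\kappa\log\frac1{\delta_j}\qquad\text{and}\qquad C\sum_j2^js_j^\kappa\log\frac1{\delta_j}.$$

*(b) There is a constant $s_*$ with the following property. Suppose that a scheme of duration $T$, adaptive or not, recovers each level $j$ of a set $\mathcal J$ at sparsity $s_j\ge s_*$ with failure probability $1/4$. Then*
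$$\mathbb E\,L_j(\gamma_0)\ge c\,2^js_j^\kappa\quad(j\in\mathcal J),\qquad T\ge c\sum_{j\in\mathcal J}\tau_js_j^\kappa .$$

The two bounds match for $\delta_j=1/4$. If $(s_j)$ is nondecreasing, we may take $\delta_j=2^{j-J-3}$. Since $\tau_j\le2^{(j-J)/2}\tau_J$, all levels are then recovered simultaneously with probability $3/4$, in time $C\tau_Js_J^\kappa$.

*Intuition.* A cluster of $s$ neighbouring coefficients can hide its Fourier transform in any ball of radius about $s^{-1/d}$. Visiting all such balls costs a length $s^\kappa$.

Conversely, a random geodesic of that length sorts the pixels into hyperplanes, and confuses two given pixels with probability about $1/s$. A bounded number of geodesics therefore isolates most of the support. The danger comes from the infinitely many pixels outside the support. Incidence geometry shows that fewer than $s/2$ pixels are repeatedly confused with it, and these are passed on to shorter geodesics. There are only about $s^\kappa$ segments in total, so we can afford to stop at the end of each one.

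The upper bound rests on a statement at a single scale.

**Proposition III.2.** *For each integer $s\ge1$ and $\delta\in(0,1/2]$, there is a random family $\Gamma$ of at most $Cs^\kappa\log(1/\delta)$ segments of $\Omega$, of total length at least $s^\kappa$, with the following property. For every $S\subset\mathbb Z^d$ with $|S|\le s$, with probability at least $1-\delta$,*
$$\|h_S\|_1\le\tfrac14\|h\|_1+C\sqrt s\,\|\hat h\|_\Gamma\qquad\text{for all }h\in\ell^1(\mathbb Z^d).\tag{4}$$

We use the following immediate consequence of Matoušek's simplicial partition theorem [18].

**Theorem III.3.** *Let $K\subset\mathbb R^d$ be finite, and let $t$ be an integer with $2\le t<|K|$. Then $K$ has a partition into classes of sizes in $[t,2t)$ such that every hyperplane meets, without containing them, at most $C(|K|/t)^\kappa$ classes.*

### Useful lemmas

**Lemma 1 (directions).** *For each $B\ge1$ there is a nonempty finite set $\mathcal A_B$ of vectors with positive integer entries such that $B^\kappa\le|a|\le\|a\|_1\le CB^\kappa$ on $\mathcal A_B$ and, for $a$ uniform in $\mathcal A_B$,*
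$$\mathbb P(a\cdot k=0)\le1/B\qquad\text{for all }k\in\mathbb Z^d\setminus\{0\}.$$

*Proof.* Start from $Q=\{M+1,\dots,2M\}^d$. It suffices to consider primitive $k$. Put $q=\|k\|_\infty$, and suppose that $|k_d|=q$.

A vector $a\perp k$ is determined by $(a_1,\dots,a_{d-1})$, which lies in the lattice defined by $\sum_{i<d}k_ia_i\equiv0\pmod q$. This lattice has index $q$, so it has a triangular basis with positive diagonal entries $q_i$ of product $q$. Hence at most $\prod_{i<d}\lceil M/q_i\rceil$ elements of $Q$ are orthogonal to $k$. This number is at most $M^{d-2}$ if some $q_i>M$, and at most $(2M)^{d-1}/q$ otherwise. As a fraction of $Q$, it is at most
$$\frac{2^{d-1}}{M\min(M,q)}.$$

Let $R=c_0M^{1/(d-1)}$ with $c_0\le1$. Discard every $a$ that is orthogonal to some $k$ with $0<\|k\|_\infty<R$. The discarded fraction is at most $CR^{d-1}/M$, which is at most $1/2$ for small $c_0$. Among the remaining vectors, the probability of being orthogonal to a given $k\ne0$ is at most $2^d/(MR)=2^dc_0^{-1}M^{-1/\kappa}$. Take $M=\lceil(2^dB/c_0)^\kappa\rceil$. ∎

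For $r\ge2d$ and $B\ge2dr^d$, an *$(r,B)$-bundle* consists of $r$ independent uniform elements of $\mathcal A_B$, conditioned on every $d$ of them being linearly independent. The span of fewer than $d$ integer vectors is orthogonal to a nonzero integer vector. By Lemma 1, the conditioning event therefore has probability at least $1-dr^d/B\ge1/2$.

Given a nonnegative $w\in\ell^1(\mathbb Z^d)$, say that $a$ *hits* $k\in\mathbb Z^d$ if
$$\sum_{l\ne k,\ a\cdot l=a\cdot k}w_l\ge1 .$$

**Lemma 2 (collisions).** *Let $W=\|w\|_1$. Let $Z$ be the set of points of $\mathbb Z^d$ hit by at least $2d$ members of an $(r,B)$-bundle. Then*
$$\mathbb E|Z|\le Cr^{2d}\,W(W/B)^d .$$

*Proof.* We may assume $W\ge1$, since otherwise nothing is hit. For each $a$, the hit points lie on at most $W$ hyperplanes orthogonal to $a$, namely those of weight at least $1$.

Let $q(k)$ be the probability that a uniform $a\in\mathcal A_B$ hits $k$. Lemma 1 and Markov's inequality give $q(k)\le W/B$. We claim that
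$$|\{k:q(k)\ge\theta\}|\le CW^dB^{1-d}\theta^{1-2d}\qquad\text{for }\theta\ge16/B.\tag{5}$$

Let $K$ be a nonempty finite subset of $\{q\ge\theta\}$, so that $\theta\le\min(1,W/B)$. Put $t=\lfloor\theta B/4\rfloor$, which satisfies $t\ge\theta B/8\ge2$. If $|K|\le t$, then $|K|\le W\le W(W/\theta B)^{d-1}\theta^{-d}$, as required.

Otherwise, partition $K$ by Theorem III.3. A point of $K$ hit by $a$ is of one of two kinds.

- It shares its hyperplane with another point of its class. For a given point, this has probability at most $2t/B\le\theta/2$.
- It is the only point of its class on its hyperplane. That hyperplane then meets the class without containing it, so there are at most $CW(|K|/t)^\kappa$ such points.

Taking expectations gives $\theta|K|\le\theta|K|/2+CW(|K|/t)^\kappa$. Hence $|K|\le C(W/\theta)^dt^{1-d}$, which proves (5).

Now let $a_1,\dots,a_{2d}$ be independent and unconditioned. We bound the expected number of points hit by all of them, on the event that $a_1,\dots,a_d$ are linearly independent. Summing (5) over dyadic values $\theta\le W/B$, the points with $q(k)\ge16/B$ contribute at most
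$$\sum_{q(k)\ge16/B}q(k)^{2d}\le CW^dB^{1-d}\cdot\frac WB .$$
For the other points, note that $d$ linearly independent directions hit at most $W^d$ points in common. Each such point with $q(k)<16/B$ is hit by all of $a_{d+1},\dots,a_{2d}$ with probability at most $(16/B)^d$. These points contribute at most $(16W/B)^d$.

There are at most $r^{2d}$ choices of $2d$ indices, and conditioning costs a factor of at most $2$. ∎

**Lemma 3 (kinematics).** *A straight move of length $\ell$, from rest to rest, can be made in time $\ell/\alpha+2\sqrt{\ell/\beta}$. Every admissible trajectory of duration $T$ satisfies*
$$\int_{\{\dot\gamma\ne0\}}\frac{|\dot\gamma|}{|\gamma|^{1/2}}\,dt\le C\sqrt\beta\,T\qquad\text{and}\qquad\sum_j\tau_j2^{-j}L_j(\gamma)\le CT.\tag{6}$$

*Proof.* For the first claim, accelerate fully, cruise if the speed $\alpha$ is reached, and brake fully.

For (6), fix $t$ with $v=|\dot\gamma(t)|>0$, and let $I_t=\{t'\in[0,T]:|t'-t|<v/(2\beta)\}$. Since $v\le\beta t$, we have $|I_t|\ge v/(2\beta)$. On $I_t$, the coordinate $y=\gamma\cdot\dot\gamma(t)/v$ satisfies $\dot y\ge|\dot\gamma|/3>0$ and $|y|\le|\gamma|$. It ranges over an interval of length at most $3v^2/(2\beta)$. The integral over $I_t$ is therefore at most
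$$3\int|y|^{-1/2}dy\le Cv/\sqrt\beta\le C\sqrt\beta\,|I_t|.$$
Every compact subset of $\{\dot\gamma\ne0\}$ is covered by finitely many intervals $I_t$ with overlap at most two. This proves the first inequality.

It implies $\sum_j2^{-j/2}L_j\le C\sqrt\beta\,T$. Together with $\sum_jL_j\le\alpha T$, this gives the second. ∎

For the lower bounds, fix a closed ball $D\subset\Sigma_0$ of diameter less than $1$ on which $\hat\psi_*$ does not vanish. Let $D'$ be the concentric ball of half the radius. Write $\mathrm B(\omega,\varrho)$ for a closed ball, and fix $m_*\ge1$ such that $\mathrm B(\omega,2/m_*)\subset D$ for all $\omega\in D'$. For $m\ge m_*$, define the set of blind spots
$$E_{j,m}(\gamma)=\{\omega\in D':\gamma\text{ misses }2^j\mathrm B(\omega,1/m)\}.$$

**Lemma 4 (blind spots).** *Every admissible trajectory of duration at most $T$ satisfies*
$$|D'\setminus E_{j,m}(\gamma)|\le Cm^{1-d}2^{-j}L_j(\gamma)\le Cm^{1-d}\,T/\tau_j .$$

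*Proof.* The curve $2^{-j}\gamma$ starts outside $D$. If it meets $\mathrm B(\omega,1/m)$, it travels at least $1/m$ inside $\mathrm B(\omega,2/m)$. Integrating over $\omega$ gives $|D'\setminus E_{j,m}|/m\le Cm^{-d}2^{-j}L_j$. The second inequality follows from (6). ∎

### Proof of Proposition III.2

For $i\ge0$, put
$$u_i=s2^{-i},\qquad r_i=16d(i+1)^2,\qquad\theta_i=2d/r_i,\qquad B_i=C_0r_i^{d+1}u_i,\tag{7}$$
where $C_0$ is a large constant. Note that $\sum_i\theta_i=\pi^2/48<1/4$.

Draw independent $(r_i,B_i)$-bundles for $0\le i\le I=\lfloor\log_2s\rfloor$. Let $\Gamma'$ consist of the segments of $\Gamma_a$, for all members $a$ of all these bundles. Its length is at least $s^\kappa$, and its number of segments is at most
$$C\sum_ir_iB_i^\kappa\le Cs^\kappa .$$

Set $S_0=S$. Let $S_{i+1}$ be the set $Z$ of Lemma 2 for the $i$-th bundle and the weight $w=\mathbf 1_{S_i}$. The set $S_i$ is independent of that bundle. Since $d(d+1)\ge2d+2$, on the event $|S_i|\le u_i$ we have
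$$\mathbb E\big[|S_{i+1}|\ \big|\ S_i\big]\le CC_0^{-d}r_i^{-2}u_i\le\theta_iu_{i+1}.$$
By Markov's inequality, with probability at least $3/4$ we have $|S_i|\le u_i$ for all $i\le I+1$. In that case, call $\Gamma'$ *good*. Then $S_{I+1}$ is empty, because $u_{I+1}<1$.

Assume that $\Gamma'$ is good, and take $h\in\ell^1$ and $a$ in the $i$-th bundle. If $k\in S_i$ is not hit by $a$, it is the only point of $S_i$ on its hyperplane, and
$$|h_k|\le|R_ah(a\cdot k)|+\sum_{l\ne k,\ a\cdot l=a\cdot k}|h_l|.$$
Different such $k$ lie on different hyperplanes. The points $l$ in these sums are outside $S_i$ and are hit by $a$. The remaining points of $S_i$ are also hit by $a$. By the Cauchy–Schwarz inequality,
$$\|h_{S_i}\|_1\le\sqrt{u_i}\,\|R_ah\|_2+\sum_{l\text{ hit by }a}|h_l|.$$

Average this over the bundle. A point outside $S_{i+1}$ is hit by a fraction at most $\theta_i$ of its members. Using (3) and $|a|\ge u_i^\kappa$, we obtain
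$$\|h_{S_i}\|_1\le\|h_{S_{i+1}}\|_1+\theta_i\|h\|_1+u_i^{1/(2d)}\Big(\int_{\Gamma'}|\hat h|^2\Big)^{1/2}.$$
Summing over $i$ gives
$$\|h_S\|_1\le\tfrac14\|h\|_1+Cs^{1/(2d)}\Big(\int_{\Gamma'}|\hat h|^2\Big)^{1/2}.\tag{8}$$

Finally, let $\Gamma$ be the union of $n_0=\lceil8\log(1/\delta)\rceil$ independent copies of $\Gamma'$. By Hoeffding's inequality, at least half of them are good, except with probability at most $\exp(-n_0/8)\le\delta$. For each $h$, some good copy then satisfies
$$\int_{\Gamma'}|\hat h|^2\le\frac2{n_0}\int_\Gamma|\hat h|^2\le Cs^\kappa\|\hat h\|_\Gamma^2 .$$
Inserting this in (8) proves (4). ∎

### Proof of Theorem III.1

*(a)* Let $S$ index $s$ largest entries of $x$, and assume (4). Suppose that $\|z\|_1\le\|x\|_1+\varepsilon/2$, and put $h=z-x$. The triangle inequality gives $\|h_{S^c}\|_1\le\|h_S\|_1+2\sigma_s(x)+\varepsilon/2$. Combining this with (4),
$$\|z-x\|_1\le4\sigma_s(x)+\varepsilon+C\sqrt s\,\|\hat z-\hat x\|_\Gamma.\tag{9}$$

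For each level $j$, take the family $\Gamma^j$ of Proposition III.2 with parameters $s_j$ and $2^{-d}\delta_j$. Run through the segments of $2^j(\Gamma^j+p)$ for all $p\in\{-2,-1,0,1\}^d$, taking the levels in increasing order. Stop at both ends of each segment and move straight to the next one. By Lemma 3, each segment and each transfer costs time at most $C\tau_j$ and length at most $C2^j$. This gives the stated totals.

By (2), the data determine $\hat x$ on $\Gamma^j$ for each of the at most $2^d$ subbands $x$ of level $j$. The decoder minimizes $\|z\|_1$, within $\varepsilon/2$, subject to $\hat z=\hat x$ on $\Gamma^j$. Inequality (9) and a union bound over the subbands conclude the proof of (a).

*(b)* Fix a level $j$ that is recovered at sparsity $s$ with failure probability $\delta$. Call an image $f$ a *witness* if its subband $x$ for $\psi_*$ at level $j$ is nonzero and satisfies $\sigma_s(x)\le\|x\|_1/8$. Every witness obeys
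$$\mathbb P(\hat f=0\text{ along }\gamma_0)\le2\delta.\tag{10}$$
To see this, multiply $f$ by a constant so that $\varepsilon<\|x\|_1/2$. Success on $f$ or on $-f$ then requires an error smaller than $\|x\|_1$. On the event in (10), the two images receive the same output, so the scheme fails on at least one of them.

Fix a Schwartz function $\varphi$ with $\varphi(0)=1$ and with $\hat\varphi$ supported in the unit ball. For $\omega\in D'$ and $m\ge m_*$, define a Schwartz image by
$$\hat f_\omega(2^j\zeta)=2^{-jd/2}m^d\,\hat\varphi\big(m(\zeta-\omega)\big)\big/\,\overline{\hat\psi_*(\zeta)},$$
with the value zero for $\zeta\notin\mathrm B(\omega,1/m)$. By (1), its subband is
$$x_k=\varphi(k/m)\,\mathrm e(k\cdot\omega).$$
Both $\sum|x_k|$ and $\sum|x_k|^{1/2}$ are $\asymp m^d$. For any sequence, the $s$-th largest value of $|x_k|^{1/2}$ is at most $s^{-1}\sum|x_k|^{1/2}$, and so
$$\sigma_s(x)\le s^{-1}\Big(\sum_k|x_k|^{1/2}\Big)^2.\tag{11}$$
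Thus $f_\omega$ is a witness if $m^d=c_0s$ with $c_0$ small. The condition $s\ge s_*$ ensures that $m\ge m_*$.

For $\delta=1/4$, inequality (10) gives $\mathbb P(\omega\in E_{j,m}(\gamma_0))\le1/2$ for every $\omega\in D'$. Hence $\mathbb E|D'\setminus E_{j,m}(\gamma_0)|\ge|D'|/2$. Lemma 4 yields
$$\mathbb EL_j(\gamma_0)\ge c2^jm^{d-1}\ge c2^js^\kappa .$$
Taking expectations in (6) gives the bound on $T$. ∎

*Remark.* Suppose that $f$ has no coefficients beyond level $J$, and at most $s_j$ nonzero coefficients in each subband of level $j$. Apply (9) with $\varepsilon=0$. With probability at least $1-\sum_j\delta_j$, the image $f$ is the only one that fits the data and minimizes the $\ell^1$ norm of all wavelet coefficients. The usual joint $\ell^1$ program is therefore exact as well.

## IV. Algorithm

The proof of Theorem III.1(a) is constructive. The bundles can be drawn by rejection sampling.

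> **Algorithm 1.**
> **Input:** sparsities $s_j$, failure probabilities $\delta_j$, limits $\alpha,\beta$.
> **Output:** an admissible trajectory.
> For $j=0,\dots,J$:
> 1. Repeat $\lceil8\log(2^d/\delta_j)\rceil$ times: draw one $(r_i,B_i)$-bundle for each $0\le i\le\log_2s_j$, using (7) with $s=s_j$.
> 2. Collect the segments of all the corresponding geodesics in $\Gamma^j$.
> 3. Run through $2^j(\Gamma^j+p)$ for $p\in\{-2,-1,0,1\}^d$, stopping at the ends of the segments.

We now examine the density that the theorem calls for, the effect of noise, and whether the randomness can be removed.

**a) Choosing the density.** Let $\rho=s_j2^{-jd}$ on $\Sigma_j$, with all $s_j\ge s_*$ and $\delta_j=1/4$. By part (b), the mean length per unit volume in each shell must be at least $c\rho^{(d-1)/d}$. By part (a), the sum of these minimal lengths suffices, up to a constant. The least length is thus of order
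$$\int\rho^{(d-1)/d}.$$
The functional of [4] therefore governs every trajectory that permits recovery, whether or not it is a TSP tour.

For isolated samples, multilevel theory asks roughly for the density $\rho$ itself [10]. Making a curve imitate that density can be wasteful. If $s_j=s$ for all $j$, then $\rho\asymp s|\xi|^{-d}$, which in the plane is the law recommended in [11]. A trajectory with the same mean length in every shell needs a length of at least $c(J+1)2^Js^\kappa$, whereas $C2^Js^\kappa$ suffices. The necessary density for curves decays like $|\xi|^{-(d-1)}$.

**b) Finite resolution and noise.** The witnesses above have unbounded support. For pixel images of a fixed size, the same time is forced by robustness to noise.

Consider $x\in\mathbb C^{\{1,\dots,n\}^d}$ and a non-adaptive admissible trajectory confined to $\Omega$. The data are $\hat x(\gamma(t))$ plus an arbitrary noise, whose root mean square in time is at most a known $\eta$.

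**Proposition IV.1.** *Let $1\le s\le n^d$. There is a random trajectory of duration at most $C\tau_0s^\kappa$ such that, for each $x$, with probability at least $3/4$ and for every such noise, $\ell^1$ minimization gives*
$$\|x^\sharp-x\|_1\le4\sigma_s(x)+C_1\sqrt s\,\eta .$$
*Conversely, for any $C_1$, every random trajectory and decoder with this property need $T\ge c\tau_0s^\kappa$ once $s$ is large. Here $c$ and the threshold on $s$ depend only on $d$ and $C_1$. No constant depends on $n$.*

*Proof.* Run through the family $\Gamma$ of Proposition III.2 with $\delta=1/4$. Minimize $\|z\|_1$ among signals whose misfit is at most $\eta$. The speed is at most $C/\tau_0$, so
$$\int_\Gamma|\hat z-\hat x|^2\le C\eta^2T/\tau_0\le Cs^\kappa\eta^2 .$$
Thus $\|\hat z-\hat x\|_\Gamma\le C\eta$, and (9) applies with $\varepsilon=0$.

For the converse, let $m=\lfloor s^{1/d}\rfloor$. Let $x_k=\mathrm e(k\cdot\omega)$ on $\{1,\dots,m\}^d$, and zero elsewhere. Put $\varrho=K/m$, with $K$ to be chosen. By the decay of the Dirichlet kernel, the integral of $|\hat x|^2$ over the points of the torus farther than $\varrho$ from $\omega$ is at most $C_2m^d/K$. Set $\eta^2=10C_2m^d/K$, and fix $K$ so large that $C_1\sqrt s\,\eta<m^d=\|x\|_1$.

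By (6) and the speed limit, the trajectory has length $L\le CT/\tau_0$. Its $\varrho$-neighbourhood in the torus has measure at most $C(L\varrho^{d-1}+\varrho^d)$. This is at most $1/10$ if $T\le c\tau_0s^\kappa$ and $s$ is large.

Apply Fubini's theorem and Markov's inequality to the points $\omega$ outside that neighbourhood. For a set of $\omega$ of measure at least $8/10$, the root mean square of $\hat x(\gamma(t))$ is at most $\eta$. Zero data are then possible for both $x$ and $-x$, and the decoder fails on one of them. Some signal therefore has failure probability at least $4/10$. ∎

**c) Removing the randomness.** We return to the model of Section II. The factor $\log(1/\delta)$ in Theorem III.1 cannot be dropped. The case $\delta=0$ below covers deterministic schemes.

**Proposition IV.2.** *Suppose that a scheme of duration $T$ recovers level $j$ at sparsity $s\ge s_*$ with failure probability $\delta\in[0,1/4]$. Let $\Lambda=\min(\log(1/\delta),\log s)$. Then*
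$$T\ge c\,\tau_j\,(s\Lambda^{1/8})^\kappa .$$

The proof uses Szemerédi's cube argument, in the spirit of Bourgain's example for the Walsh system (see [23]).

*Proof.* By Theorem III.1(b), we may assume that $\Lambda$ is large. Let $p=|D'|/2$, and let $N$ be the largest integer with $p^{2^N}\ge\exp(-\Lambda/4)$. Then $2^N\asymp\Lambda$. Put $m^d=c_0s2^{N/8}$, with $c_0$ small. It suffices to rule out $T\le c_1\tau_jm^{d-1}$ for a small constant $c_1$. In that case, Lemma 4 gives $|E|\ge p$ for every seed, where $E=E_{j,m}(\gamma_0)$.

View $D'$ as a subset of the torus. Draw $\omega,v_1,\dots,v_N$ independently and uniformly on the torus. Let $H$ be the event that all $2^N$ points $\omega+\sum_{i\in I}v_i$, $I\subset\{1,\dots,N\}$, lie in $E$. The set $E\cap(E-v_N)$ has mean measure $|E|^2$. Induction on $N$ and Jensen's inequality therefore give $\mathbb P(H)\ge p^{2^N}$.

When these points lie in $D'$, let $f$ be the sum of the corresponding images $f_{\omega'}$. On $H$, its Fourier transform vanishes along $\gamma_0$. Its subband is
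$$x_k=\varphi(k/m)\,\mathrm e(k\cdot\omega)\prod_{i=1}^N\big(1+\mathrm e(k\cdot v_i)\big).$$
We use this formula to define $x$ for all $\omega,v_1,\dots,v_N$.

For $\nu\in\{1/2,1\}$, put $Y_\nu=\sum_k|x_k|^\nu$ and $\mu_\nu=\int_0^1|1+\mathrm e(t)|^\nu dt$. We have $\mu_1=4/\pi$ and $\mu_{1/2}=1.0787\ldots$, so $\mu_{1/2}^2/\mu_1<2^{-1/8}$. Since $2^N\le m^d$, the term $k=0$ is harmless and $\mathbb EY_\nu\asymp m^d\mu_\nu^N$.

Terms of $Y_\nu$ with linearly independent indices are independent. The sum of $|\varphi(k/m)|^\nu$ over the integer points of any line through $0$ is at most $Cm$. Hence $\operatorname{Var}Y_\nu\le C4^Nm^{d+1}$. By Chebyshev's inequality, both $Y_\nu$ are within a factor $2$ of their means, except with probability $C4^Nm^{1-d}$. When they are, (11) gives
$$\sigma_s(x)/\|x\|_1\le C2^{-N/8}m^d/s\le1/8,$$
so that $f$, if defined, is a witness. Applying (10) for fixed $\omega,v_1,\dots,v_N$ and averaging, we get
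$$\exp(-\Lambda/4)\le\mathbb P(H)\le2\delta+C4^Nm^{1-d}\le2\exp(-\Lambda)+C\Lambda^2\exp(-\Lambda/2).$$
This is false for large $\Lambda$. ∎

At finite resolution, logarithmic factors are enough to make one trajectory work for all signals.

**Proposition IV.3.** *For $n\ge2$ and $s\ge1$, there is a fixed admissible trajectory of duration at most $C\tau_0s^\kappa\log^4n$ on which noise-free $\ell^1$ minimization gives $\|x^\sharp-x\|_1\le4\sigma_s(x)$ for every $x\in\mathbb C^{\{1,\dots,n\}^d}$.*

*Proof.* We use a tensor argument, as in [24]. Let $t=16s^\kappa$. The restricted isometry property of partial Fourier matrices [21, Chs. 6 and 12] provides a set $\Xi\subset[0,1]^{d-1}$ of at most $Ct\log^4n$ points such that $\|g\|_2\le t^{-1/2}\|g\|_1$ whenever $g\in\mathbb C^{\{1,\dots,n\}^{d-1}}$ and $\hat g=0$ on $\Xi$.

For each axis, run through the chords of $\Omega$ parallel to it whose other coordinates lie in $\Xi$. If $\hat h$ vanishes on these chords, every slice $h_{\{k_i=b\}}$ satisfies the preceding inequality. Hölder's inequality and Blei's inequality [22], which is the second step below, give for $|S|\le s$
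$$\|h_S\|_1\le s^{\kappa/2}\|h\|_{2d/(d+1)}\le s^{\kappa/2}\prod_{i=1}^d\Big(\sum_b\|h_{\{k_i=b\}}\|_2\Big)^{1/d}\le\tfrac14\|h\|_1 .$$
Conclude as in (9). ∎

## V. Error rates in MRI

We now ask what image quality a given scan time can buy. Let $\mathcal F$ be the set of images on $\mathbb R^d$ with
$$\|f\|_{L^1}+\|f\|_{L^\infty}+|Df|(\mathbb R^d)\le1,$$
where the last term is the total variation. Let $\mathcal E(T)$ be the infimum of $\sup_{f\in\mathcal F}\mathbb E\|f^\sharp-f\|_{L^2}^2$ over all schemes of duration $T$ with output $f^\sharp$.

**Theorem V.1.** *Let $\lambda=(d-1)^2/d$. For all $\alpha,\beta>0$ and $T\ge\tau_0$,*
$$\mathcal E(T)\asymp(\alpha T)^{-1/(1+\lambda)}+(\sqrt\beta\,T)^{-2/(1+2\lambda)}.$$
*A non-adaptive scheme attains this order.*

For fixed hardware, the squared error thus decays like $T^{-2/3}$ in the plane and $T^{-3/7}$ in space. By comparison, a Nyquist raster for a unit field of view reaches frequencies of order $T^{1/d}$. Truncating there leaves a squared error of order $T^{-1/2}$ or $T^{-1/3}$ on an image with an edge.

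*Proof.* Let $J$ be the largest integer with $\tau_J2^{\lambda J}\le T$. The claim is that $\mathcal E(T)\asymp2^{-J}$.

*An estimator for one subband.* Suppose that $\|x\|_1\le A$, and draw a $(4d+1,B)$-bundle. Let $\tilde x_k$ be the median of $R_ax(a\cdot k)$ over the bundle, with real and imaginary parts treated separately. Put $\Delta=\tilde x-x$.

If $|\Delta_k|\ge2t$, then at least $2d$ members of the bundle hit $k$ for the weight $w=|x|/t$. By Lemma 2,
$$\mathbb E\,|\{k:|\Delta_k|\ge2t\}|\le C(A/t)^{d+1}B^{-d}.$$
Let $t_0=A/B$. Since $d+1>2$, a dyadic summation gives
$$\mathbb E\sum_{|\Delta_k|\ge t_0}|\Delta_k|^2\le CA^2/B.$$

Set $x^\sharp_k=\tilde x_k$ if $|\tilde x_k|\ge2t_0$, and $x_k^\sharp=0$ otherwise. If $|\Delta_k|<t_0$, then $|x_k^\sharp-x_k|\le\min(|x_k|,3t_0)$, whose square is at most $3t_0|x_k|$. If $|\Delta_k|\ge t_0$, then $|x_k^\sharp-x_k|\le3|\Delta_k|$. Therefore
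$$\mathbb E\|x^\sharp-x\|_2^2\le CA^2/B.\tag{12}$$

*Upper bound.* Each subband of level $j$ of an image in $\mathcal F$ satisfies
$$\|x\|_1\le C2^{j(d/2-1)},\qquad\|x\|_\infty\le C2^{-jd/2},\qquad\|x\|_2^2\le C2^{-j}.$$
For the first bound, write the wavelet as a partial derivative of a Schwartz function and integrate by parts. For the scaling function, use $\|f\|_{L^1}\le1$ instead. The second bound follows from $\|f\|_{L^\infty}\le1$, and the third from the first two.

At each level $j\le J$, use one bundle with $B=C2^{J(d-1)}2^{(J-j)/4}$, and acquire its geodesics as in Theorem III.1(a). Estimate the finer levels by zero. By (12), the mean squared error is at most
$$C\sum_{j\le J}2^{j(d-2)}2^{-J(d-1)}2^{-(J-j)/4}+C\sum_{j>J}2^{-j}\le C2^{-J}.$$
Since $\tau_j\le2^{-(J-j)/2}\tau_J$, the duration is at most $C\tau_J2^{\lambda J}$. Decreasing $J$ by a constant brings it below $T$. If this makes $J$ negative, the output $f^\sharp=0$ suffices.

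*Lower bound.* Let $j=J+J_0$, where $J_0$ is a large constant, and let $m=2^{\kappa j}$. For $\omega\in D'$, put
$$g_\omega(y)=c_0\,\varphi(2^{j/d}y)\,\mathrm e(2^j\omega\cdot y).$$
For small $c_0$, we have $\pm g_\omega\in\mathcal F$ and $\|g_\omega\|_{L^2}^2\asymp2^{-j}$. The support of $\hat g_\omega$ lies in $2^j\mathrm B(\omega,1/m)$. By Lemma 4 and the maximality of $J$,
$$|D'\setminus E_{j,m}(\gamma_0)|\le CT/(\tau_j2^{\lambda j})\le|D'|/2 .$$
If $\omega\in E_{j,m}(\gamma_0)$, then $g_\omega$ and $-g_\omega$ receive the same output, so the mean of their two squared errors is at least $\|g_\omega\|_{L^2}^2$. Averaging over $\omega$ and the seed gives $\mathcal E(T)\ge c2^{-J}$. ∎

## VI. Conclusion

For noise-free, level-by-level recovery in the Meyer basis with a fixed failure probability, we have determined the scan time under speed and acceleration limits up to a constant, provided the sparsities exceed a fixed threshold. The exponent $(d-1)/d$, found in [1] as a property of TSP tours, is imposed by the recovery problem itself. It survives the acceleration limit when random points are replaced by random closed geodesics. The same tools give the minimax error for bounded, integrable images of bounded variation.

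The results have limits. They treat samples along the trajectory as free, and the constants are large, so we make no claim that Algorithm 1 is competitive on present scanners. The reduction to a single scale uses band-limited wavelets. Compactly supported wavelets remain to be treated, as does the exact power of the logarithm for deterministic trajectories.
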